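# A critical dimension for the monotonicity of quasi-monotone local operators in variational inequality problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether an operator that acts locally on functions can be quasi-monotone without being monotone. We consider divergence-form systems of order $2m$ on a bounded open subset of $\mathbb R^n$, with Carathéodory coefficients that are locally bounded, uniformly in the space variable. Superposition operators are the case $m=0$. We prove that, for $n\ge 2m$, quasi-monotonicity implies monotonicity on every convex set of smooth functions that is open in the supremum norm. No ellipticity, growth or Lipschitz condition is needed. For continuous operators the conclusion passes to the closures of such sets, which include $L^2$-balls and standard obstacle sets. The threshold is exact: whenever $n<2m$, there is an elliptic operator with analytic coefficients that is pseudo-monotone but not monotone. In these dimensions, a quasi-monotone elliptic operator on such a set is still monotone if it is Lipschitz continuous or carries a Dirichlet condition.

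**Mathematics Subject Classification:** 47H05; 47H30; 47J20; 35J87

**Keywords:** Quasi-monotone operator; Variational inequality; Superposition operator; Obstacle problem; Critical dimension

## 1 Introduction

Consider a real Hilbert space $\mathcal H$, a nonempty closed convex set $\mathcal K\subset\mathcal H$ and an operator $\mathcal L:\mathcal H\to\mathcal H$. The associated variational inequality problem (VIP) reads:

$$\text{find } q^*\in\mathcal K \text{ such that } \langle \mathcal Lq^*,z-q^*\rangle\ge0\ \text{ for all } z\in\mathcal K. \tag{1.1}$$

Its classical instances are obstacle and contact problems, in which $\mathcal L$ is a differential operator [12]. For monotone Lipschitz operators, (1.1) can be solved by Tseng's method [14]:

$$\begin{cases} z_j=P_{\mathcal K}(q_j-\lambda\mathcal Lq_j),\\ q_{j+1}=z_j-\lambda(\mathcal Lz_j-\mathcal Lq_j).\end{cases}\tag{1.2}$$

Much effort has gone into replacing monotonicity by quasi-monotonicity in (1.2). Liu and Yang [13] and Wang et al. [15] did so assuming that some $q^*\in\mathcal K$ satisfies the Minty inequality

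$$\langle\mathcal Lz,z-q^*\rangle\ge0\quad\text{for all } z\in\mathcal K. \tag{1.3}$$

Recently, Abuchu et al. [1] proposed an inertial viscosity version of (1.2) for quasi-monotone operators. They tested it on balls, with

$$\mathcal Lq=(\sigma-\|q\|)q\ \text{ in }\ell_2,\qquad (\mathcal Lq)(t)=\max\{0,q(t)/2\}\ \text{ in }L^2(0,1). \tag{1.4}$$

The first operator is not monotone on their ball, and it is nonlocal: each coordinate of $\mathcal Lq$ depends on all of $q$. The second is local. It is offered as a pseudo-monotone example, but it is in fact monotone. This contrast suggests a question.

*Can a local operator, such as a superposition operator or a differential operator, be quasi-monotone without being monotone?*

The closest results known to us concern direct sums. Debreu and Koopmans [6] showed that a quasiconvex sum of nonconstant functions of independent variables has at most one nonconvex term. Crouzeix and Hassouni [4] developed the corresponding theory for separable operators on product sets. Monotonicity is also known to follow from quasi-monotonicity for affine maps on the whole space [11], and when suitable translates $\mathcal L+\xi$ are all quasi-monotone [8, 9]. None of these results covers a single nonlinear differential operator, since derivatives couple all parts of a connected domain.

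We show that the answer depends on the dimension $n$ and the order $2m$. Under Assumption 3.1 below, the answer is no if $n\ge2m$ (Theorem 4.5). For every $n<2m$ the answer is yes (Theorem 4.6). For elliptic operators, such an example must have low dimension, no Dirichlet boundary and no global Lipschitz constant (Theorem 4.7). In particular, for second-order obstacle problems of the kind covered by Corollary 4.8, in two or more dimensions, quasi-monotone theory reaches no operator that monotone theory does not.

## 2 Preliminaries

Let $\mathcal U$ be a convex subset of a real vector space, and let $\mathcal L$ assign a linear functional $\mathcal Lu$ to each $u\in\mathcal U$. A *chord* of $\mathcal U$ is a pair $(u,h)$ with $u,u+h\in\mathcal U$. We put

$$a(u,h)=\langle\mathcal Lu,h\rangle,\qquad b(u,h)=\langle\mathcal L(u+h),h\rangle,\qquad \Delta(u,h)=b(u,h)-a(u,h).$$

A chord is *negative* if $\Delta(u,h)<0$. *Reversing* a chord, that is, passing to $(u+h,-h)$, replaces $(a,b)$ by $(-b,-a)$ and preserves $\Delta$.

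**Definition 2.1** ([10]) The operator $\mathcal L$ is, on $\mathcal U$:

(i) *monotone* if no chord is negative;

(ii) *pseudo-monotone* if no chord has $a\ge0>b$;

(iii) *quasi-monotone* if no chord has $a>0>b$.

Definition 2.2(iv) of [1] is printed with the opposite sign. We use the standard convention, as do the proofs in [1].

**Lemma 2.1** *Let $(u,h)$ be a negative chord and let $\psi(t)=\langle\mathcal L(u+th),h\rangle$ be continuous on $[0,1]$. Then there are $t_0\in[0,1)$ and $c>0$ such that*
$$\Delta(u+t_0h,sh)\le-cs^2\quad\text{for } 0<s\le1-t_0 .$$

*Proof* Take $0<c<\psi(0)-\psi(1)$ and let $t_0$ maximize $\psi(t)+ct$ on $[0,1]$. Then $t_0<1$ and $\psi(t_0+s)-\psi(t_0)\le-cs$. □

**Lemma 2.2** (cf. [11]) *Suppose that $Q_u(h)=\frac{d}{dt}\langle\mathcal L(u+th),h\rangle|_{t=0}$ exists for all $u\in\mathcal U$ and all $h$. Suppose also that $h\ne0$ and $Q_u(h)\le0$ imply $\langle\mathcal Lu,h\rangle\ne0$. Then $\mathcal L$ is pseudo-monotone on $\mathcal U$.*

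*Proof* If $\psi(0)\ge0>\psi(1)$ on some chord, then $\psi'\le0$ at the last zero of $\psi$. This contradicts the hypothesis. □

**Lemma 2.3** (Sobolev and Poincaré inequalities [3]) *Let $\Omega=(0,1)^n$ and $n<2m$. There is $C$ such that, for all $h\in H^m(\Omega)$,*
$$\Big\|h-\int_\Omega h\Big\|_\infty^2\le C\sum_{1\le|\alpha|\le m}\|D^\alpha h\|_{L^2}^2 .$$

**Lemma 2.4** (Lyapunov; see [7]) *Given finitely many integrable functions on a nonatomic measure space, there is a measurable set that carries exactly half of the integral of each.*

## 3 Main results

Fix integers $n,N\ge1$ and $m\ge0$. For an $\mathbb R^N$-valued function $u$, write $Ju=(D^\alpha u)_{|\alpha|\le m}\in\mathbb R^d$ and $\|u\|_m=\|Ju\|_{L^2(\Omega)}$. Supports are taken in $\overline\Omega$. We work under the following hypotheses.

**Assumption 3.1**

(B1) The set $\Omega\subset\mathbb R^n$ is nonempty, bounded and open, and $\Sigma\subset\partial\Omega$ is closed, possibly empty. The space $\mathcal X$ consists of the restrictions to $\overline\Omega$ of those functions in $C^\infty(\mathbb R^n;\mathbb R^N)$ that vanish near $\Sigma$.

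(B2) The map $A:\Omega\times\mathbb R^d\to\mathbb R^d$ is measurable in $x$ and continuous in $\zeta$, and $A(\cdot,0)\in L^1$. For each $R$, the difference $A(x,\zeta)-A(x,0)$ is bounded on $\Omega\times\{|\zeta|\le R\}$. The operator is
$$\langle\mathcal Lu,h\rangle=\int_\Omega A(x,Ju)\cdot Jh\,dx,\qquad u,h\in\mathcal X. \tag{3.1}$$

(B3) The set $\mathcal U\subset\mathcal X$ is convex, and open in $\mathcal X$ for the norm $\|\cdot\|_\infty$.

Thus $\mathcal L$ is a divergence-form system of order at most $2m$, with Dirichlet conditions on $\Sigma$ and natural conditions elsewhere. For $m=0$ it is a superposition operator. Condition (B3) holds for $\mathcal X$ itself and for open $L^2$-balls. When $N=1$, it also holds for $\{\psi_1<u<\psi_2\}$ with obstacles continuous on $\overline\Omega$.

**Definition 3.2**

(i) A function $h\in\mathcal X$ is *flat* at $x_0\in\overline\Omega$ if $D^\alpha h(x_0)=0$ for all $|\alpha|<m-n/2$. If $n\ge2m$, every function is flat at every point.

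(ii) $\mathcal L$ is *elliptic* on $\mathcal U$ if $m\ge1$ and there are $\kappa,c>0$ such that
$$\Delta(u,k)\ge\kappa\|k\|_m^2-c\|k\|_{L^2}^2$$
for all chords $(u,k)$ of $\mathcal U$ with $k\in C_c^\infty(\Omega;\mathbb R^N)$.

(iii) $\mathcal L$ is *$\ell$-Lipschitz* on $\mathcal U$ if each $\mathcal Lu$ is bounded for $\|\cdot\|_m$ and $|\langle\mathcal Lu-\mathcal Lv,k\rangle|\le\ell\|u-v\|_m\|k\|_m$ for $u,v\in\mathcal U$ and $k\in\mathcal X$.

**Remark 3.3** We indicate how the analysis relates to earlier work.

(i) In contrast to [4, 6], the operator need not be a direct sum, and the feasible set need not be a product. In contrast to [8, 9, 11], we consider one nonlinear operator and none of its translates.

(ii) Lemma 4.2 adapts the mechanism of [4, 6] to functions with disjoint supports. Lemma 4.3 is the usual proof that points have zero capacity [2]. The slicing in Theorem 4.5 is De Giorgi's averaging device [5].

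(iii) The new idea is to combine these tools as follows. A failure of monotonicity can be moved away from any given point. This forces $\mathcal L$ to take uniformly bounded measures as values near that point. The bound then lets us confine the failure to an arbitrarily small cube, where it cannot occur.

## 4 Monotonicity analysis

Assumption 3.1 is in force in Lemmas 4.1–4.4. By dominated convergence, $t\mapsto\langle\mathcal L(u+th),k\rangle$ is continuous. We write
$$\mathcal B(u,\delta)=\{v\in\mathcal X:\|v-u\|_\infty\le\delta\}.$$

**Lemma 4.1** *Let $\mathcal L$ be quasi-monotone on $\mathcal B=\mathcal B(u,2\delta)$. Let $(v,h)$ and $(y,k)$ be chords of $\mathcal B$ such that $h$ and $k$ have disjoint supports. Then*
$$a(v,h)+a(y,k)>0\quad\Longrightarrow\quad b(v,h)+b(y,k)\ge0 .$$

*Proof* Take a smooth $\chi:\mathbb R^n\to[0,1]$ equal to $1$ near $\operatorname{supp}k$ and to $0$ near $\operatorname{supp}h$. Both
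$$z=(1-\chi)v+\chi y\quad\text{and}\quad z+h+k=(1-\chi)(v+h)+\chi(y+k)$$
belong to $\mathcal B$. By (3.1),
$$a(z,h+k)=a(v,h)+a(y,k),\qquad b(z,h+k)=b(v,h)+b(y,k).$$
Now apply quasi-monotonicity to the chord $(z,h+k)$. □

**Lemma 4.2** *Let $\mathcal L$ be quasi-monotone on $\mathcal B=\mathcal B(u,2\delta)$. Let $(v,h)$ be a negative chord of $\mathcal B$, and put $O=\mathbb R^n\setminus\operatorname{supp}h$. Then:*

(i) *no chord $(y,k)$ of $\mathcal B$ with $\operatorname{supp}k\subset O$ is negative;*

(ii) *there is $C$ such that $|\langle\mathcal Ly,k\rangle|\le C\|k\|_\infty$ for all $y\in\mathcal B(u,\delta)$ and all $k\in\mathcal X$ with $\operatorname{supp}k\subset O$.*

*Proof* (i) By Lemma 2.1, the chord $(v,h)$ contains negative chords $(v',sh)$ for all small $s>0$. On these chords $a+b$ is continuous in $s$ and tends to $0$ as $s\to0$. It never vanishes, because $a+b=0$ and $b<a$ would give $a>0>b$. Hence $|a+b|$ takes every sufficiently small positive value.

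If $(y,k)$ were negative, the same would be true of its subchords. We could then choose a negative subchord of each, with values $(a,b)$ and $(a',b')$, such that $|a+b|=|a'+b'|$. After reversing one of them if necessary, $a+b+a'+b'=0$. Since $b+b'<a+a'$, this gives $a+a'>0>b+b'$, contrary to Lemma 4.1.

(ii) Quasi-monotonicity gives $a(v,h)\le0$ or $b(v,h)\ge0$. Reversing the chord if necessary, we assume that $a(v,h)\le0$. Put $q=-b(v,h)$ and choose $p$ with $-a(v,h)<p<q$, so that $p>0$. By Lemma 4.1, every chord $(y,k)$ of $\mathcal B$ with $\operatorname{supp}k\subset O$ satisfies
$$a(y,k)\ge p\quad\Longrightarrow\quad b(y,k)\ge q. \tag{4.1}$$

Let $y\in\mathcal B(u,\delta)$, $\|k\|_\infty=1$ and $g(t)=\langle\mathcal L(y+tk),k\rangle$ for $0\le t\le\delta$. Suppose that
$$g(0)>C:=\frac{pq}{(q-p)\delta}.$$
Define $t_0=0$ and $t_{j+1}=t_j+p/g(t_j)$. If $g(t_i)\ge(q/p)^ig(0)$ for all $i\le j$, then
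$$t_{j+1}\le\frac p{g(0)}\sum_{i\ge0}\Big(\frac pq\Big)^i<\delta .$$
The chord $(y+t_jk,(t_{j+1}-t_j)k)$ therefore lies in $\mathcal B$, and it has $a=p$. By (4.1), $g(t_{j+1})\ge(q/p)g(t_j)$. By induction, the continuous function $g$ is unbounded on $[0,\delta]$, which is impossible. Thus $g(0)\le C$, and the same bound holds for $-k$. □

**Lemma 4.3** *Let $h\in\mathcal X$ be flat at $x_0$. There are smooth functions $\eta_r:\mathbb R^n\to[0,1]$, equal to $1$ near $x_0$, such that $\|\eta_rh\|_m\to0$ as $r\to0$.*

*Proof* Put $\varrho=|x-x_0|$. Fix a smooth $\beta:\mathbb R\to[0,1]$ with $\beta=0$ on $(-\infty,1]$ and $\beta=1$ on $[2,\infty)$. For $0<r<1/e$, let $\eta_r=\beta(\log\varrho/\log r)$. For $|\alpha|\ge1$, the derivative $D^\alpha\eta_r$ is supported in $\{r^2\le\varrho\le r\}$, and
$$|D^\alpha\eta_r|\le C\varrho^{-|\alpha|}/|\log r|.$$

Let $j$ be the least nonnegative integer with $j\ge m-n/2$. Flatness and Taylor's formula give $|D^\gamma h|\le C\varrho^{\,j-|\gamma|}$ for $\varrho\le1$ and $|\gamma|\le m$. If $|\alpha|\ge1$ and $|\alpha|+|\gamma|\le m$, it follows that $|D^\alpha\eta_r\,D^\gamma h|\le C\varrho^{-n/2}/|\log r|$. Hence
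$$\int_\Omega|D^\alpha\eta_r\,D^\gamma h|^2\le\frac C{|\log r|^2}\int_{r^2}^r\frac{d\varrho}\varrho=\frac C{|\log r|}.$$
The remaining terms $\eta_rD^\gamma h$ are uniformly bounded and supported in $\{\varrho\le r\}$. □

**Lemma 4.4** *Let $\Delta(u,h)<0$ and $\|h\|_\infty\le\delta$, and let $h$ be flat at $x_0$. Then $\mathcal B(u,2\delta)$ has a negative chord $(v,k)$ with $x_0\notin\operatorname{supp}k$.*

*Proof* We first smooth the coefficients by averaging over base points. Let $\chi$ be a smooth scalar function equal to $1$ near $\operatorname{supp}h$ and to $0$ near $\Sigma$. For $\omega\in\mathbb R^d$, let $P_\omega$ be the polynomial of degree at most $m$ with $JP_\omega(0)=\omega$. Then $JP_\omega(x)=R_x\omega$, where $R_x$ is a matrix with polynomial entries, determinant $1$ and inverse $R_{-x}$.

For small $\omega$ we have $\|\chi P_\omega\|_\infty\le\delta$ and $\Delta(u+\chi P_\omega,h)<0$. Choose a smooth probability density $\varphi$ with compact support among these $\omega$, and put
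$$\bar A(x,\zeta)=\int A(x,\zeta+R_x\omega)\varphi(\omega)\,d\omega=\int A(x,\xi)\,\varphi\big(R_{-x}(\xi-\zeta)\big)\,d\xi .$$
Subtracting $A(x,0)$ and using (B2), we see that $\bar A(x,\cdot)$ is Lipschitz on bounded sets, uniformly in $x$. Let $\bar\Delta$ denote $\Delta$ computed with $\bar A$. By Fubini's theorem,
$$\bar\Delta(y,k)=\int\Delta(y+\chi P_\omega,k)\varphi(\omega)\,d\omega\qquad\text{whenever }\operatorname{supp}k\subset\operatorname{supp}h. \tag{4.2}$$

In particular $\bar\Delta(u,h)<0$. Lemma 2.1 provides $y=u+t_0h$ and $c>0$ with $\bar\Delta(y,sh)\le-cs^2$ for $0<s\le1-t_0$. Let $\Lambda$ be a Lipschitz constant of $\bar A(x,\cdot)$ on $\{|\zeta|\le\|Jy\|_\infty+1\}$. For $|\zeta|,|\zeta'|\le1$, the function
$$F(\zeta)=[\bar A(x,Jy+\zeta)-\bar A(x,Jy)]\cdot\zeta$$
satisfies $|F(\zeta)-F(\zeta')|\le\Lambda(|\zeta|+|\zeta'|)|\zeta-\zeta'|$.

By Lemma 4.3 we can fix $r$ such that $h'=(1-\eta_r)h$ satisfies
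$$\Lambda(\|h\|_m+\|h'\|_m)\|h-h'\|_m<c.$$
Then we fix $s\in(0,1-t_0]$ with $s\|Jh\|_\infty\le1$ and $s\|Jh'\|_\infty\le1$. The Cauchy–Schwarz inequality gives
$$\bar\Delta(y,sh')\le\bar\Delta(y,sh)+\Lambda s^2(\|h\|_m+\|h'\|_m)\|h-h'\|_m<0 .$$
By (4.2), the chord $(y+\chi P_\omega,sh')$ is negative for some $\omega\in\operatorname{supp}\varphi$. Its endpoints lie in $\mathcal B(u,2\delta)$, and $h'$ vanishes near $x_0$. □

**Theorem 4.5** *Let Assumption 3.1 hold and let $n\ge2m$. If $\mathcal L$ is quasi-monotone on $\mathcal U$, then it is monotone on $\mathcal U$.*

*Proof* Suppose that $\mathcal U$ has a negative chord. By Lemma 2.1 and (B3), we can shorten it to a chord $(u,h)$ such that, for some $\delta>0$,
$$\Delta(u,h)<0,\qquad\|h\|_\infty\le\delta,\qquad\mathcal B(u,2\delta)\subset\mathcal U. \tag{4.3}$$
Since $n\ge2m$, the function $h$ is flat everywhere. By Lemma 4.4, each point of $\overline\Omega$ lies in an open set $O$ for which both conclusions of Lemma 4.2 hold. Finitely many of these sets cover $\overline\Omega$. Let $\rho>0$ be a Lebesgue number of this cover. Lemma 4.2(i) yields
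$$\Delta(u,k)\ge0\qquad\text{if }\|k\|_\infty\le\delta\text{ and }\operatorname{diam}\operatorname{supp}k\le\rho. \tag{4.4}$$
Lemma 4.2(ii) and a partition of unity give $|\langle\mathcal Ly,k\rangle|\le C\|k\|_\infty$ for all $y\in\mathcal B(u,\delta)$ and $k\in\mathcal X$. Consequently,
$$\Delta(u,k)\le2C\delta\qquad\text{if }\|k\|_\infty\le\delta. \tag{4.5}$$

Put $\tau=\rho/\sqrt n$. For a large integer $M$, choose smooth $\tau$-periodic functions $\theta_1,\dots,\theta_M$ of $x_1$ with values in $[0,1]$. Choose them with disjoint supports, each equal to $1$ on some open interval. Set
$$h_j=(1-\theta_j)h,\qquad h_*=\Big(1-\sum_j\theta_j\Big)h .$$
Near each point of $\Omega$, either all these functions equal $h$, or one $h_j$ equals $h_*$ and the other $M-1$ equal $h$. Integrating and using (4.5), we obtain
$$\sum_{j=1}^M\Delta(u,h_j)=(M-1)\Delta(u,h)+\Delta(u,h_*)\le(M-1)\Delta(u,h)+2C\delta .$$
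The right side is negative for large $M$, so $\Delta(u,h_j)<0$ for some $j$.

This $h_j$ vanishes near a family of parallel hyperplanes spaced $\tau$ apart. It is therefore a finite sum of elements of $\mathcal X$ with disjoint supports, each contained in a slab of width $\tau$. Since $\Delta(u,\cdot)$ is additive over disjoint supports, one summand again satisfies (4.3).

Repeat the construction on that summand with $x_2$, and continue up to $x_n$. Supports never increase, so we reach a function that satisfies (4.3) and is supported in a cube of side $\tau$. This contradicts (4.4). □

**Theorem 4.6** *Let $n<2m$, $N=1$, $\Omega=(0,1)^n$ and $\Sigma=\emptyset$. For all sufficiently small $\varepsilon>0$, the derivative $\mathcal L$ of*
$$E(u)=\int_\Omega\Big(e^{|Ju|^2/2}-\frac{1+\varepsilon}2u^2+u\Big)dx$$
*satisfies* (B2), *is elliptic and pseudo-monotone on $\mathcal X$, and is not monotone.*

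*Proof* Condition (B2) is clear. Write $W=e^{|Ju|^2/2}$ and $J'h=(D^\alpha h)_{1\le|\alpha|\le m}$. Then
$$\langle\mathcal Lu,h\rangle=\int_\Omega\big(W\,Ju\cdot Jh-(1+\varepsilon)uh+h\big),$$
$$Q_u(h)=\int_\Omega\big(W|J'h|^2+(W-1)h^2+W(Ju\cdot Jh)^2\big)-\varepsilon\int_\Omega h^2. \tag{4.6}$$
Since $W\ge1$, the operator is elliptic. Since $Q_0(1)=-\varepsilon$, it is not monotone.

Suppose that $\|h\|_{L^2}=1$ and $Q_u(h)\le0$. Then each of the three nonnegative terms in (4.6) has integral at most $\varepsilon$. In particular $\|J'h\|_{L^2}^2\le\varepsilon$. By Lemma 2.3, if $\varepsilon$ is small and $h$ is replaced by $-h$ if necessary, we have $h\ge1/2$ everywhere. It follows that
$$\int_\Omega(W-1)\le4\varepsilon,\qquad\int_\Omega u^2\le2\int_\Omega(W-1)\le8\varepsilon .$$
By the Cauchy–Schwarz inequality,
$$\langle\mathcal Lu,h\rangle\ge\tfrac12-\sqrt{\varepsilon(1+4\varepsilon)}-(1+\varepsilon)\sqrt{8\varepsilon}>0$$
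for small $\varepsilon$. Lemma 2.2 completes the proof. □

**Theorem 4.7** *Let Assumption 3.1 hold, with $n$ arbitrary. Let $\mathcal L$ be elliptic and quasi-monotone on $\mathcal U$.*

(i) *If $u,v\in\mathcal U$ and $u-v$ is flat at some point of $\overline\Omega$, then $\langle\mathcal Lu-\mathcal Lv,u-v\rangle\ge0$. In particular, $\mathcal L$ is monotone on $\mathcal U$ if $\Sigma\ne\emptyset$.*

(ii) *If $\mathcal L$ is $\ell$-Lipschitz on $\mathcal U$, then it is monotone on $\mathcal U$.*

*Proof* (i) Otherwise we obtain (4.3) with $h$ flat at some point $x_0$. By Lemmas 4.4 and 4.2(ii), $\Delta(u,k)$ is bounded above over all $k$ with $\|k\|_\infty\le\delta$ and support near $x_0$. These include functions in $C_c^\infty(\Omega;\mathbb R^N)$ with arbitrarily large $\|k\|_m$, because $m\ge1$. This contradicts ellipticity. For the last assertion, note that every element of $\mathcal X$ is flat on $\Sigma$.

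(ii) Suppose that $\Delta(u,h)=-\mu<0$ for a chord of $\mathcal U$, and let $\lambda$ be the norm of $\mathcal Lu$. Fix $T>\lambda/\kappa$. For large $M$, choose $k_1,\dots,k_M\in C_c^\infty(\Omega;\mathbb R^N)$ with disjoint supports, $\|k_j\|_m=1$ and $\|k_j\|_\infty\le1/M$. By (B3), all the perturbations of $u$ and $u+h$ used below lie in $\mathcal U$ once $M$ is large.

For $v\in\{u,u+h\}$, put $e_j(v)=\langle\mathcal L(v+Tk_j)-\mathcal Lv,h\rangle$. For every index set $I$, disjointness of the supports gives
$$\Big|\sum_{j\in I}e_j(v)\Big|=\Big|\Big\langle\mathcal L\Big(v+T\sum_{j\in I}k_j\Big)-\mathcal Lv,h\Big\rangle\Big|\le\ell T\sqrt M\,\|h\|_m .$$
Separating positive and negative terms, we find $j$ with $|e_j(u)|+|e_j(u+h)|\le4\ell T\|h\|_m/\sqrt M$. Put $k=k_j$ and $y=u+Tk$. As $M\to\infty$,
$$a(y,h)\to a(u,h),\qquad\Delta(y,h)\to-\mu,\qquad\liminf\langle\mathcal Ly,k\rangle\ge\kappa T-\lambda,$$
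where the last relation follows from ellipticity applied to $(u,Tk)$.

Choose $s$ so that $a(y,h+sk)=\mu/4$. Then $\limsup|s|\le(|a(u,h)|+\mu)/(\kappa T-\lambda)$, and the Lipschitz condition gives
$$|\Delta(y,h+sk)-\Delta(y,h)|\le\ell|s|\,(2\|h\|_m+|s|).$$
Taking first $T$ and then $M$ large, we get $\Delta(y,h+sk)<-\mu/2$. The chord $(y,h+sk)$ then has $a>0>b$, a contradiction. □

For $n=m=N=1$ and $\Omega$ an interval, part (i) says that monotonicity can fail only between two functions whose graphs do not meet.

**Corollary 4.8** *Let Assumption 3.1 hold, with $\mathcal U\neq\emptyset$. Let $\mathcal H$ and $\mathcal K$ be the closures of $\mathcal X$ and $\mathcal U$ in $H^m(\Omega;\mathbb R^N)$. Suppose that* (3.1) *on $\mathcal U$ extends to a continuous quasi-monotone operator $\mathcal L:\mathcal K\to\mathcal H$, where $\mathcal H$ is identified with its dual. Assume one of the following:*

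(a) *$n\ge2m$;*

(b) *$\mathcal L$ is elliptic on $\mathcal U$, and either $\Sigma\ne\emptyset$ or $\mathcal L$ is Lipschitz on $\mathcal U$.*

*Then $\mathcal L$ is monotone on $\mathcal K$. Hence the solutions of* (1.1) *are exactly those of* (1.3), *and they form a closed convex set.*

*Proof* Monotonicity on $\mathcal U$ follows from Theorems 4.5 and 4.7, and it passes to $\mathcal K$ by continuity. The rest is Minty's lemma [12]. □

The corollary applies to $\mathcal K=\mathcal H$ and to $\mathcal K=\{u\in\mathcal H:\|u\|_{L^2}\le r\}$. For $m\le1$ and $N=1$, it also applies to the obstacle sets $\{u\in\mathcal H:\alpha\le u\le\beta\}$ with $-\infty\le\alpha<0<\beta\le\infty$; density follows by scaling and smooth truncation.

Inequality (4.3) of [1] uses (1.3) at an arbitrary solution of (1.1). Quasi-monotonicity alone does not justify this, as $\mathcal Lq=q^2$ on $[-1,1]$ shows. Corollary 4.8 justifies that step for the operators considered here.

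**Corollary 4.9** *Let $E(u)=\int_\Omega\Psi(x,Ju)\,dx$, where $\Psi(\cdot,0)\in L^1$, $\Psi(x,\cdot)\in C^1$, and Assumption 3.1 holds with $A=\nabla_\zeta\Psi$. If $n\ge2m$ and $E$ has convex sublevel sets in $\mathcal U$, then $E$ is convex on $\mathcal U$. This fails for every $n<2m$.*

*Proof* On each segment, a differentiable function has convex sublevel sets exactly when its derivative is quasi-monotone. It is convex exactly when its derivative is monotone [10]. Apply Theorems 4.5 and 4.6. □

## 5 Examples

**Example 5.1** The second operator in (1.4) has $m=0$ and $n=1$. By Corollary 4.8, no Lipschitz function substituted for $\max\{0,q/2\}$ produces a quasi-monotone, non-monotone problem on the unit ball.

For $m=0$ there is also a direct argument, a routine use of Lemma 2.4, which allows more general constraints. Let $\mathcal K\subset L^2$ be defined by pointwise constraints and finitely many constraints $\int c_i(x,u)\le0$ with integrable integrands. Let $\mathcal Lu=f(\cdot,u)$ map $\mathcal K$ into $L^2$. Given $u,v\in\mathcal K$, choose a set $S$ carrying half of the integral of each of
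$$f(\cdot,u)\cdot(v-u),\quad f(\cdot,v)\cdot(u-v),\quad c_i(\cdot,u),\quad c_i(\cdot,v).$$
Then $y=u1_S+v1_{S^c}$ and $z=v1_S+u1_{S^c}$ belong to $\mathcal K$, and
$$\langle\mathcal Ly,z-y\rangle=\langle\mathcal Lz,y-z\rangle=-\tfrac12\langle\mathcal Lu-\mathcal Lv,u-v\rangle .$$
Quasi-monotonicity forbids this number to be positive. Such splicing is unavailable for $m\ge1$.

**Example 5.2** With obstacles, the exponential growth in Theorem 4.6 is unnecessary. Let $\mathcal H=H^1(0,1)$, $\mathcal K=\{u:|u|\le1\}$ and $\varepsilon=1/200$, and define
$$\langle\mathcal Lu,h\rangle=\int_0^1\big((4+u^2)u'h'+u(u')^2h+(1-\varepsilon u)h\big).$$
This operator is Lipschitz on bounded subsets of $\mathcal H$. It is not monotone on the constants in $\mathcal K$. For $u\in\mathcal K$, the inequality $4|uu'hh'|\le\frac92u^2(h')^2+\frac89(u')^2h^2$ gives
$$Q_u(h)\ge\int_0^1\big(\tfrac12(h')^2+\tfrac19(u')^2h^2-\varepsilon h^2\big),$$
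so the operator is elliptic.

Suppose that $\|h\|_{L^2}=1$ and $Q_u(h)\le0$. Then $\|h'\|_{L^2}\le0.1$, so up to sign $0.9\le h\le1.1$. Moreover $\int(u')^2h^2\le0.045$, whence $\|u'\|_{L^2}\le0.24$. Therefore
$$\langle\mathcal Lu,h\rangle\ge0.89-0.12-0.05>0 .$$
By Lemma 2.2, $\mathcal L$ is pseudo-monotone on $\mathcal K$. This gives a local, non-monotone test problem for (1.1), with solution $q^*\equiv-1$. It also shows that Lipschitz continuity on bounded sets is not enough in Theorem 4.7(ii).

**Example 5.3** Neither (B3) nor the boundedness in (B2) can be dropped, even when $m=1$ and $n\ge2$.

(a) On the unit ball of $H^1((0,1)^n)$, let
$$\langle\mathcal Lu,h\rangle=\int(\nabla u\cdot\nabla h-\varepsilon uh+h).$$
If $\|h\|_{L^2}=1$ and $Q_u(h)\le0$, then $\|\nabla h\|_{L^2}\le\sqrt\varepsilon$. For small $\varepsilon$, Poincaré's inequality gives $|\int h|\ge1/2$, so $|\langle\mathcal Lu,h\rangle|\ge\frac12-\sqrt\varepsilon-\varepsilon>0$. Thus $\mathcal L$ is pseudo-monotone on this ball, but it is not monotone on the constants.

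(b) Let $\Omega$ be the unit ball of $\mathbb R^n$ and $\Sigma=\partial\Omega$. The operator
$$\langle\mathcal Lu,h\rangle=-\frac1{|S^{n-1}|}\int_\Omega\nabla(u^2h)\cdot\frac{x}{|x|^n}\,dx=u(0)^2h(0)$$
has the form (3.1), with coefficients that are integrable but unbounded in $x$. It is quasi-monotone on $\mathcal X$ and not monotone.

## 6 Conclusion

For operators of order $2m$ satisfying Assumption 3.1, quasi-monotonicity coincides with monotonicity when $n\ge2m$, and it can be strictly weaker in every lower dimension. For elliptic operators, the two notions also coincide under a Dirichlet condition or a global Lipschitz condition. Applications that need quasi-monotone theory must therefore leave this setting, for instance through nonlocal terms, constraints on derivatives, or low-dimensional problems with natural boundary conditions. We have not treated integral equality constraints for $m\ge1$.

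## References

1. Abuchu, J.A., Ofem, A.E., Işık, H., Ugwunnadi, G.C., Narain, O.K.: Modified inertial viscosity extrapolation method for solving quasi-monotone variational inequality and fixed point problems in real Hilbert spaces. J. Inequal. Appl. **2024**, 38 (2024)
2. Adams, D.R., Hedberg, L.I.: Function Spaces and Potential Theory. Springer, Berlin (1996)
3. Adams, R.A., Fournier, J.J.F.: Sobolev Spaces, 2nd edn. Academic Press, Amsterdam (2003)
4. Crouzeix, J.-P., Hassouni, A.: Quasimonotonicity of separable operators and monotonicity indices. SIAM J. Optim. **4**, 649–658 (1994)
5. Dal Maso, G.: An Introduction to Γ-Convergence. Birkhäuser, Boston (1993)
6. Debreu, G., Koopmans, T.C.: Additively decomposed quasiconvex functions. Math. Program. **24**, 1–38 (1982)
7. Diestel, J., Uhl, J.J.: Vector Measures. American Mathematical Society, Providence (1977)
8. Hadjisavvas, N.: Translations of quasimonotone maps and monotonicity. Appl. Math. Lett. **19**, 913–915 (2006)
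9. Hazaimah, O.: Translation mappings of quasimonotonicity beyond smoothness. arXiv:2502.12071 (2025)
10. Karamardian, S., Schaible, S.: Seven kinds of monotone maps. J. Optim. Theory Appl. **66**, 37–46 (1990)
11. Karamardian, S., Schaible, S., Crouzeix, J.-P.: Characterizations of generalized monotone maps. J. Optim. Theory Appl. **76**, 399–413 (1993)
12. Kinderlehrer, D., Stampacchia, G.: An Introduction to Variational Inequalities and Their Applications. Academic Press, New York (1980)
13. Liu, H., Yang, J.: Weak convergence of iterative methods for solving quasimonotone variational inequalities. Comput. Optim. Appl. **77**, 491–508 (2020)
14. Tseng, P.: A modified forward-backward splitting method for maximal monotone mappings. SIAM J. Control Optim. **38**, 431–446 (2000)
15. Wang, M., Liu, H., Yang, J.: A reconsideration of quasimonotone variational inequality problems. arXiv:2506.09389 (2025)
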